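# Self-reducible Frank-Wolfe algorithms with a cube-root number of full-size steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frank-Wolfe (FW) methods over combinatorial polytopes often run much faster when most variables are temporarily fixed to zero. Kolmogorov proved linear convergence of a recursive scheme of this kind, but his bound is no better than that of the non-recursive method: it allows order $\kappa\log(1/\varepsilon)$ full-size steps, where $\kappa$ is the condition number. We give a scheme with a provable speed-up. For a 0/1 polytope whose atoms have at most $r$ ones, it makes $\tilde O(r^{2/3}\kappa^{1/3}\log(1/\varepsilon))$ full-size steps, and the factor $r^{2/3}$ can be removed under a sparsity assumption. The number of reduced steps of all types remains linear in $\kappa$. We also bound the size of the reduced problems, without strict complementarity, and prove that the exponent $1/3$ is optimal.

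## 1 Introduction

Let $\mathcal A\subseteq\{0,1\}^n$ be a set of *atoms*, each with at most $r\ge1$ ones. This paper studies the problem

$$\min_{x\in P}f(x),\qquad P=\operatorname{conv}(\mathcal A),$$

where $f$ is smooth and convex. FW methods solve it by repeatedly calling a *min-oracle*, which minimizes a linear function over $P$. Linearly convergent variants [18, 2, 20] need $O(\kappa\log(1/\varepsilon))$ calls, where $\kappa$ depends on both $f$ and $P$.

In many applications the oracle becomes much cheaper once most variables are fixed to zero. Extending the in-face method of [8], Kolmogorov [17] ranks the variables by min-marginals or dual slacks, discards the unpromising ones, and recurses. His main result [17, Theorem 7] shows that the good steps of this scheme obey roughly the same time bound as without recursion. It does not establish a speed-up.

We prove such a speed-up using the same ranking information. Our contributions are as follows.

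- We rank variables by an adaptively averaged gradient. The number of full-size steps then scales as $\kappa^{1/3}$ instead of $\kappa$, while the number of reduced steps stays linear in $\kappa$. Drop steps and failed steps are included, and no ratios of runtimes appear.
- We add a random penalty to the ranking, which keeps the reduced problems small even on degenerate instances. With exact min-marginals, the size bound holds for every 0/1 polytope and its explicit dependence on $n$ is polylogarithmic. A sharper bound covers simplices, paths in a DAG and perfect matchings.
- We show that order $\kappa^{1/3}$ full-size steps are necessary for any method with small reduced problems, and that the scheme of [17] can need order $\kappa$.

**Related work.** Methods that only combine answers of the full min-oracle need $\Omega(\kappa)$ calls already on the simplex, by the sparsity argument in [14]. For polytopes in standard form, Garber [10] recently obtained a bound linear in the dimension of the optimal face, extending [11]. Other refinements rely on complementarity conditions [6, 9], on many perturbed oracle calls made in parallel [7], or on cutting planes, with $\tilde O(n^2\log(1/\varepsilon))$ calls [12].

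The mechanism behind the cube root is known. It underlies the Blitz working-set method of Johnson and Guestrin [15, 16], which is the closest precursor of our outer loop, and also acceleration with ball oracles [3, 4]. Blitz treats an explicit list of constraints and relates progress to the radius of a region. Here there may be exponentially many atoms, and we must control both the number of retained variables and the total number of FW steps as $\varepsilon\to0$. Averaging the pricing vector is a standard device in column generation [21].

Section 2 fixes the assumptions, and Section 3 describes the inner solver. Section 4 presents the algorithm and the main theorem. Section 5 gives lower bounds, and Section 6 concludes. Proofs are in the appendices.

## 2 Background and preliminaries

A state $\alpha$ is a probability distribution on $\mathcal A$. It represents the point $x[\alpha]=\sum_v\alpha_vv$. We write $f(\alpha)=f(x[\alpha])$ and $h(\alpha)=f(\alpha)-\min_Pf$. With $x=x[\alpha]$ and $g=\nabla f(x)$, let

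$$w(\alpha)=\max_{s\in P,\ v\in\operatorname{supp}(\alpha)}\langle g,v-s\rangle,\qquad w^+(\alpha)=\max_{s\in P}\langle g,x-s\rangle.$$

We also use $B=\lceil\log_2(n+1)\rceil$ and

$$\operatorname{dist}(\alpha,\beta)=\tfrac12\|\alpha-\beta\|_1,\qquad \operatorname{width}(c)=\max_{u,v\in P}\langle c,u-v\rangle,$$

$$D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle.$$

Constants in $O(\cdot)$ are absolute, and $\tilde O(\cdot)$ hides powers of $\log n$ and $\log\kappa$. We make two assumptions.

**(Smoothness)** The function $f$ is convex on $\mathbb R^n$ and has an $L$-Lipschitz gradient.

By [19, Theorem 2.1.5], this gives

$$\|\nabla f(x)-\nabla f(y)\|^2\le2L\,D_f(x,y).\tag{1}$$

Let $C>0$ be any constant such that

$$\operatorname{width}(\nabla f(x)-\nabla f(y))^2\le2C\,D_f(x,y)\qquad\forall x,y\in P.\tag{2}$$

One can always take $C=LD^2\le2Lr$, where $D$ is the diameter of $P$.

**(Error Bound)** There is $\mu>0$ such that every state $\alpha$ has an optimal state $\alpha^*$ with $\operatorname{dist}(\alpha,\alpha^*)\le\sqrt{2h(\alpha)/\mu}$.

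Decreasing $\mu$ if necessary, we assume that $\kappa:=C/\mu\ge1$. The following standard facts are proved in Appendix A. Part (a) says that the Error Bound is equivalent to the Geometric Strong Convexity assumption that [17] makes for methods storing a decomposition.

**Proposition 1.**

(a) *If $h(\alpha)\le w(\alpha)^2/(2\mu)$ for all $\alpha$, then the Error Bound holds. Conversely, the Error Bound implies $h(\alpha)\le2w(\alpha)^2/\mu$.*

(b) *If $x,y,u,v\in P$ and $y-x=\gamma(u-v)$ with $\gamma\ge0$, then $\operatorname{width}(\nabla f(y)-\nabla f(x))\le C\gamma$ and $D_f(y,x)\le C\gamma^2/2$.*

(c) *If $h(\alpha)\le C$, then $w^+(\alpha)\le2\sqrt{Ch(\alpha)}$.*

### 2.1 Ranking oracles

For $S\subseteq[n]$, let $\mathcal A_S$ be the set of atoms that vanish outside $S$. The *reduced min-oracle* minimizes a linear function over $\mathcal A_S$. We may assume that every variable occurs in some atom. A *ranking oracle* $\mathtt{Rank}(c)$ returns a vector $z\in\mathbb R^n$ with

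$$z_e\le\min_{v\in\mathcal A:\,v_e=1}\langle c,v\rangle-\min_{v\in\mathcal A}\langle c,v\rangle\qquad\forall e\in[n].\tag{3}$$

The oracle is *exact* if equality always holds. It has *dual dimension* $p\ge1$ if there is a fixed family of at most $(n+1)^p$ linear subspaces, each of dimension at most $p$, such that for every $c$ some vector $y$ in one of them satisfies

$$0\le c-y\le z.\tag{4}$$

All three rankings in [17, Section 4.1] are of this type; see Section 4.1 below.

### 2.2 Recursive Frank-Wolfe [17]

Let $T_{\max}$ and $T_{\min}$ be the largest and smallest effective step times of the recursive algorithm in [17]. Apart from a burn-in, [17, Theorem 7] bounds the number and the effective time of good outer steps at each depth by

$$O\Big(\frac{T_{\max}}{T_{\min}}\cdot\frac1{\rho\mu}\ln\frac{h_0}\varepsilon\Big)\qquad\text{and}\qquad O\Big(T_{\max}\cdot\frac1{\rho\mu}\ln\frac{h_0}\varepsilon\Big).\tag{5}$$

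Here $h_0$ is the initial gap and $1/\rho$ is a curvature constant, so $1/(\rho\mu)$ plays the role of $\kappa$. The bounds for good inner steps contain one more ratio of runtimes. Other steps are bounded only in number.

## 3 Optimizing over a reduced polytope

The inner solver uses blended pairwise steps [20], a variant of the BCG method [2], with a backtracking line search. Below, $\mathbf 1_v$ is the state concentrated on atom $v$.

> **Algorithm 1:** $\mathtt{Inner}(\alpha,S,\Phi)\mapsto(\beta,\psi)$
>
> 1. Fix $\hat{\mathcal A}=\operatorname{supp}(\alpha)\cup\mathcal A_S$ for the whole call.
> 2. Let $g=\nabla f(x[\alpha])$. Find a minimizer $s$ of $\langle g,\cdot\rangle$ over $\hat{\mathcal A}$, and a minimizer $u$ and a maximizer $v$ over $\operatorname{supp}(\alpha)$.
> 3. If $\langle g,v-s\rangle\le\Phi$, return $\alpha$ and the affine function $\psi(\cdot)=\langle g,\cdot-s\rangle$.
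> 4. If $\langle g,v-u\rangle\ge\Phi/2$, set $d=\mathbf 1_u-\mathbf 1_v$ and $\gamma=\alpha_v$. Otherwise set $d=\mathbf 1_s-\alpha$ and $\gamma=1$.
> 5. While $f(\alpha)-f(\alpha+\gamma d)<\gamma\Phi/4$, halve $\gamma$.
> 6. Set $\alpha\leftarrow\alpha+\gamma d$ and go to line 2.

Each pass starting at line 2 is an *inner step*. A pairwise update with $\gamma=\alpha_v$ is a *drop step*, and every other update is *good*.

**Proposition 2.** *Let $0<\Phi\le C$.*

(a) *A good step decreases $f$ by at least $\Phi^2/(16C)$ and adds at most one atom to the support. A drop step shrinks the support. In particular, the call terminates.*

(b) *Every update $\alpha\to\alpha'$ satisfies $\operatorname{dist}(\alpha,\alpha')\le4(f(\alpha)-f(\alpha'))/\Phi$.*

(c) *The output satisfies $\psi\ge0$ on $\hat{\mathcal A}$ and $\psi\le\Phi$ on $\operatorname{supp}(\beta)$. If $\alpha$ is the input state, then $D_f(x[\alpha],x[\beta])\le5(f(\alpha)-f(\beta))$.*

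## 4 FW algorithm with averaged rankings

The algorithm has a real parameter $q\ge1$ and an integer parameter $k\in[0,n]$. We call $(q,k)$ *admissible* in either of two cases.

**[A1]** $q=r$ and $k=0$.

**[A2]** There is a minimizer $x^*$ with at most $k$ nonzero entries such that $f(x)-f(x^*)\ge\frac\sigma2\|x-x^*\|^2$ on $P$ for some $\sigma>0$, and $q^2\sigma\ge2k\mu$.

Choice [A1] is always available. It requires no knowledge of $L$, $C$, $\mu$ or $\varepsilon$.

The algorithm maintains an average $\bar\psi$ of the functions returned by $\mathtt{Inner}$. Each of these is nonnegative on its own reduced polytope, and the goal is to make the average nearly nonnegative on all of $P$. For the current penalty vector $\pi\ge0$, progress is measured by

$$\operatorname{viol}(\psi)=-\min_{v\in\mathcal A}\big(\psi(v)+\langle\pi,v\rangle\big).$$

Evaluating it takes one call to the full min-oracle.

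> **Algorithm 2:** FW with averaged rankings
>
> 1. Pick any $x\in P$ and an atom $s$ minimizing $\langle\nabla f(x),\cdot\rangle$. Set $\alpha=\mathbf 1_s$ and $\Phi=w(\alpha)$. Stop if $\Phi=0$.
> 2. Draw independent $\xi_1,\dots,\xi_n\in\{0,\dots,B\}$ with $\Pr[\xi_e\le j]=2^{j-B}$ for $j=0,\dots,B$.
>
> Repeat the following *phase*:
>
> 3. Let $H$ index the $k$ largest entries of $x[\alpha]$, and let $\lambda=\Phi/(qB)$. Set $\pi_e=0$ for $e\in H$ and $\pi_e=\lambda\xi_e$ otherwise.
> 4. Set $(\alpha,\bar\psi)\leftarrow\mathtt{Inner}(\alpha,\varnothing,\Phi)$ and $\theta\leftarrow1$.
> 5. While $\operatorname{viol}(\bar\psi)>\Phi$, perform lines 6–8.
> 6. Let $c=(1-\theta)\nabla\bar\psi+\theta\nabla f(x[\alpha])+\pi$, $\ z=\mathtt{Rank}(c)$ and $S=\{e:z_e\le\lambda\}$.
> 7. Set $(\alpha,\psi)\leftarrow\mathtt{Inner}(\alpha,S,\Phi)$ and $\psi'=(1-\theta)\bar\psi+\theta\psi$.
> 8. If $\operatorname{viol}(\psi')\le(1-\theta)\operatorname{viol}(\bar\psi)$, set $\bar\psi\leftarrow\psi'$ and $\theta\leftarrow2\theta$ (*success*). Otherwise set $\theta\leftarrow\theta/2$ (*failure*).
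> 9. When the loop ends, set $\Phi\leftarrow0.99\,\Phi$.

The new state is kept even after a failure. A success with $\theta=1$ ends the phase, so line 6 always has $\theta\le1$.

An *outer step* is one execution of lines 6–8, or the initialization of a phase, excluding the inner steps it contains. It uses $O(1)$ full gradients, full min-oracle calls and ranking calls.

An inner step uses one reduced min-oracle call, a scan of the stored atoms and a line search. It needs $f$ and its partial derivatives only on $S$ and on the variables of the stored atoms. Each such variable belongs to the first atom or to one of the sets $S$ built so far. The full gradient defining $\psi$ is charged to the outer step.

**Theorem 3.** *Let $(q,k)$ be admissible, let $h_0$ be the gap after line 1, and let $0<\varepsilon\le h_0$. Put*

$$J=\big\lceil50\ln(288\kappa h_0/\varepsilon)\big\rceil.$$

*For every outcome of $\xi$, Algorithm 2 completes $J$ phases, after which $h(\alpha)\le\varepsilon$. These phases satisfy the following.*

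(a) *The number of inner steps of all types is $O(\kappa J)$.*

(b) *The number of outer steps of all types is*

$$O\Big(\min\big\{\kappa,\ (qB\ln(2\kappa))^{2/3}\,\kappa^{1/3}\big\}\cdot J\Big).$$

*Let $m=144q^2B^2L/\mu$ and $\delta\in(0,1)$. Each bound below holds with probability at least $1-\delta$, simultaneously for all sets $S$ in these phases.*

(c) *If the ranking oracle has dual dimension $p$, then*

$$|S|=O\big(m+k+pB+\ln(1/\delta)\big).$$

*If all gradients of $f$ lie in a linear subspace of dimension $\ell$, then $m$ can be replaced here by $\ell B$.*

(d) *If the ranking oracle is exact, then for an arbitrary set of atoms $\mathcal A$,*

$$|S|=O\big(r(r^2m+k+1)B+r\ln(J/\delta)\big).$$

Let $T_{\rm out}$ and $T_{\rm in}$ bound the times of an outer and an inner step. The total running time is then

$$\tilde O\big(q^{2/3}\kappa^{1/3}\big)\cdot J\,T_{\rm out}+O(\kappa)\cdot J\,T_{\rm in}.$$

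In (5), the condition number multiplies the time of the most expensive step. Here only its cube root multiplies the cost of a full-size step. The term $\ln\kappa$ in $J$ is a burn-in that does not depend on $\varepsilon$.

### 4.1 Implementation of the ranking oracle

*Standard form.* Suppose that $P=\{x\ge0:Ax=b\}$, where $A$ has $p$ rows. Take an optimal dual solution $\nu$ for the costs $c$, and put $y=A^\top\nu$ and $z=c-y\ge0$. The cost of an atom $v$ exceeds the optimum by $\langle z,v\rangle$, so (3) holds and the dual dimension is $p$.

Exact min-marginals dominate these slacks, so they also have dual dimension $p$. This gives $p=1$ for the simplex and $p=O(|V|)$ for paths in a DAG with node set $V$.

*Perfect matchings.* On a graph $(V,E)$, the blossom algorithm produces an optimal dual solution $\nu$ supported on a laminar family of odd sets. Put $y_e=\sum_{U:\,|e\cap U|=1}\nu_U$ and $z=c-y\ge0$. A perfect matching crosses every odd cut, and $\nu_U\ge0$ for $|U|>1$, so (3) holds.

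A maximal laminar family has $2|V|-1$ members. The number of such families is $(2|V|-3)!!\le(n+1)^{2|V|}$, since $n=|E|\ge|V|/2$. Hence $p=2|V|$ works, whichever laminar optimal dual is returned.

For sparse solutions all constants can be made explicit.

**Corollary 4.** *Let $P=\{x\ge0:Ax=b\}$, where $A$ has $p$ rows and every atom has exactly $r$ ones. Suppose that a minimizer $x^*$ has at most $k$ nonzero entries and that $f(x)-f(x^*)\ge\frac\sigma2\|x-x^*\|^2$ on $P$, with $0<\sigma\le L$. Run Algorithm 2 with parameters $(\sqrt2,k)$, ranking by dual slacks or min-marginals. Then it makes*

$$\tilde O\big((Lkr/\sigma)^{1/3}\big)\cdot J\ \text{ outer steps}\qquad\text{and}\qquad O(Lkr/\sigma)\cdot J\ \text{ inner steps}.$$

*With probability at least $1-\delta$, all sets $S$ have size $O((L/\sigma)kB^2+pB+\ln(1/\delta))$.*

For example, take the $N\times N$ Birkhoff polytope with $L/\sigma=O(1)$, $k=O(N)$ and an optimal face of dimension $\Theta(N)$. The bounds of [11, 10] give $O(N^2)$ oracle calls on the complete bipartite graph for each constant-factor gain in accuracy. Corollary 4 gives $\tilde O(N^{2/3})$ such calls. The remaining $O(N^2)$ calls are on graphs with $\tilde O(N)$ edges.

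## 5 Lower bounds

In this section $P$ is the simplex, so $r=p=1$ and we use [A1].

A *full query* returns $f(x)$ and $\nabla f(x)$ at a point $x\in P$. A *restricted query* specifies a set $U\subseteq[n]$ and a point $x\in P$ vanishing outside $U$. It returns $f(x)$ and the partial derivatives indexed by $U$. All other computation is free.

**Theorem 5.** *Let $N\ge2$ and $n\ge32N^4$. Consider a randomized algorithm that makes fewer than $N$ full queries, and whose restricted queries involve at most $n/(8N)$ distinct variables in total. There is a function satisfying the assumptions of Section 2 with $\kappa=32N^3$ on which, with probability at least $1/2$, the output $x\in P$ has gap at least $1/(128N^3)$.*

The gradients of these functions lie in an $N$-dimensional subspace. For $n=32N^4$, Algorithm 2 therefore gets below this gap with $\tilde O(N)$ full queries, and with high probability its restricted queries involve $\tilde O(N^2)$ variables. So the exponent $1/3$ in Theorem 3(b) is optimal.

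The next statement shows that ranking by the current gradient is not enough.

**Proposition 6.** *For $N\ge2$ and $n=N^3$ there is a quadratic function of rank $N$ with $\kappa=N/2$ and the following property. Suppose that a method starts at an atom, and that each of its root steps retains only the current support, the FW atom, and fewer than $N^2$ further variables with the smallest gradient entries. Then it needs $N-1$ root steps to reach a gap below $1/(8N^2)$.*

This applies to the recursive scheme of [17] at any recursion depth. On the same instance, Algorithm 2 makes $\tilde O(N^{1/3})$ outer steps, with sets $S$ of size $O(N\log N)$ with high probability.

## 6 Conclusions and discussion

Self-reducible oracles give a polynomial worst-case saving in full-size steps. Averaging the ranking vector reduces the number of these steps, and the random penalty keeps the reduced problems small.

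Theorem 3 covers the three polytope families implemented in [17], but not every abstract reduction allowed there. It stores a decomposition of the iterate, and it assumes smoothness on $\mathbb R^n$ rather than only on $P$. We have not optimized constants or run experiments. It remains open whether the factor $r^{2/3}$ under [A1] is necessary, and whether deeper recursion gives further provable savings.

## A Proofs of Propositions 1 and 2

**Proposition 1.** (a) Fix $0<t<\sqrt{\mu/2}$, and let $\beta$ minimize $\sqrt{h(\beta)}+t\operatorname{dist}(\beta,\alpha)$. Suppose that $h(\beta)>0$, and move weight between two atoms attaining $w(\beta)$. The first term decreases at rate $w(\beta)/(2\sqrt{h(\beta)})\ge\sqrt{\mu/2}$, while the second increases at rate at most $t$. This contradicts minimality.

Thus $\beta$ is optimal and $t\operatorname{dist}(\beta,\alpha)\le\sqrt{h(\alpha)}$. Let $t\to\sqrt{\mu/2}$ and use compactness. The converse follows from $h(\alpha)\le w(\alpha)\operatorname{dist}(\alpha,\alpha^*)$, which holds by convexity.

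(b) Let $t=\operatorname{width}(\nabla f(y)-\nabla f(x))$. Adding (2) for both orders of $x,y$ gives

$$t^2\le C\langle\nabla f(y)-\nabla f(x),y-x\rangle\le C\gamma t.$$

The bound on $D_f(y,x)$ follows by integrating along $[x,y]$.

(c) By (b), an FW step of length $\min\{1,w^+/C\}$ shows that $h\ge\min\{(w^+)^2/(2C),\,w^+/2\}$. Hence $w^+\le\max\{\sqrt{2Ch},2h\}\le2\sqrt{Ch}$. ∎

**Proposition 2.** In the second case of line 4,

$$\langle g,x[\alpha]-s\rangle\ge\langle g,u-s\rangle=\langle g,v-s\rangle-\langle g,v-u\rangle>\Phi/2.$$

So in both cases the derivative along $d$ is at most $-\Phi/2$. By Proposition 1(b), line 5 accepts whenever $\gamma\le\Phi/(2C)$. A good step therefore has $\gamma\ge\Phi/(4C)$, which gives the decrease in (a). The claims about the support hold because $u$ is already in it.

Part (b) follows from $\operatorname{dist}(\alpha,\alpha+\gamma d)\le\gamma$ and line 5.

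The bounds on $\psi$ in (c) follow from lines 2–3. They imply

$$\langle\nabla\psi,x[\beta]-x[\alpha]\rangle=\sum_v(\beta_v-\alpha_v)\psi(v)\le\Phi\operatorname{dist}(\alpha,\beta)\le4(f(\alpha)-f(\beta)).$$

Adding $f(\alpha)-f(\beta)$ to both sides finishes the proof. ∎

## B Number of steps: proof of Theorem 3(a,b)

Let $\Phi_0$ be the initial value of $\Phi$. The atom $s$ in line 1 minimizes $\langle\nabla f(x),\cdot\rangle$, so $\Phi_0\le\operatorname{width}(\nabla f(s)-\nabla f(x))$. Proposition 1 now gives

$$h_0\le\Phi_0\le C,\qquad h_0\le2\Phi_0^2/\mu,\qquad\Phi_0^2\le4Ch_0.\tag{6}$$

The objective never increases. We show by induction that every phase starts with

$$h(\alpha)\le72\Phi^2/\mu.\tag{7}$$

By (6), this holds for the first phase.

**Proposition 7.** *A failed outer step decreases $f$ by more than $\lambda^2/(10C\theta^2)$.*

*Proof.* Let $x$ and $x'$ be the points before and after line 7, and suppose that $f(x)-f(x')\le\lambda^2/(10C\theta^2)$. Put

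$$c'=\nabla\psi'+\pi=c+\theta(\nabla f(x')-\nabla f(x)).$$

By (2) and Proposition 2(c), $\operatorname{width}(c'-c)\le\lambda$.

Let $\bar s$ be an atom minimizing $\langle c,\cdot\rangle$. By (3), $\bar s\in\mathcal A_S$, and every atom $v\notin\mathcal A_S$ has $\langle c,v-\bar s\rangle>\lambda$. Such an atom therefore has $\langle c',v-\bar s\rangle>0$. So the minimum defining $\operatorname{viol}(\psi')$ is attained at some $v\in\mathcal A_S$.

At this atom $\psi(v)\ge0$ and $\langle\pi,v\rangle\ge0$. Hence

$$\psi'(v)+\langle\pi,v\rangle\ge(1-\theta)\big(\bar\psi(v)+\langle\pi,v\rangle\big)\ge-(1-\theta)\operatorname{viol}(\bar\psi),$$

and the step succeeds. ∎

**Proposition 8.** *A phase that starts with (7) ends after $O((qB\ln(2\kappa))^{2/3}\kappa^{1/3})$ outer steps.*

*Proof.* Consider any finite initial part of the loop, with $N_s$ successes and $N_f$ failures.

After line 4 we have $\operatorname{viol}(\bar\psi)\le w^+(\alpha)$. By Proposition 1(c) and (7), this is less than $17\sqrt\kappa\,\Phi$. A success multiplies the violation by at most $1-\theta\le e^{-\theta}$, and the violation exceeds $\Phi$ before the last success. Therefore

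$$\sum_{\text{successes}}\theta\le Z:=1+\ln(17\sqrt\kappa).$$

By Proposition 7 and (7),

$$\sum_{\text{failures}}\theta^{-2}\le\frac{10C}{\lambda^2}\cdot\frac{72\Phi^2}\mu=720\kappa q^2B^2=:Q.$$

The weight $\theta$ starts at 1 and changes by factors of two. Each success at $\theta<1$ can thus be matched with a distinct earlier failure at $2\theta$. At most one success has $\theta=1$. Hence $\sum_{\text{successes}}\theta^{-2}\le4Q+1$, and Hölder's inequality gives

$$N_s=\sum_{\text{successes}}\theta^{2/3}(\theta^{-2})^{1/3}\le Z^{2/3}(4Q+1)^{1/3}.$$

Finally, $N_f-N_s=\log_2(1/\theta)$ for the current weight $\theta$. If $\theta<1$, there was a failure at $2\theta$, so $\theta^{-2}\le4Q$. Thus $N_f\le N_s+\frac12\log_2(4Q)$. ∎

**Proposition 9.** *If a phase starts with (7), then so does the next one.*

*Proof.* Let $\alpha^0$ be the first state of the phase, and let $h$ and $h'$ be the gaps at its start and end. Put $R=\sqrt{2h/\mu}$, and choose an optimal $\alpha^*$ with $\operatorname{dist}(\alpha^0,\alpha^*)\le R$.

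Let $\underline\alpha$ be the componentwise minimum of $\alpha^*$ and all states visited in the phase. For each atom $v$,

$$\alpha^0_v-\underline\alpha_v\le(\alpha^0_v-\alpha^*_v)^++\sum_{\text{updates }\alpha\to\alpha'}(\alpha_v-\alpha'_v)^+.$$

Summing over $v$ and using Proposition 2(b), we get

$$1-\sum_v\underline\alpha_v\le\eta:=R+4(h-h')/\Phi.$$

Let $(\beta,\psi)$ be any output of $\mathtt{Inner}$ in this phase. By convexity and Proposition 2(c),

$$h'\le h(\beta)\le\sum_v(\beta_v-\alpha^*_v)\psi(v)\le\eta\Phi-\sum_v(\alpha^*_v-\underline\alpha_v)\psi(v).$$

The final $\bar\psi$ is a convex combination of these functions $\psi$. It satisfies $-\bar\psi(v)\le\Phi+\langle\pi,v\rangle$ for every atom. Averaging yields

$$h'\le2\eta\Phi+\sum_v(\alpha^*_v-\underline\alpha_v)\langle\pi,v\rangle.\tag{8}$$

We claim that the last sum is at most $\eta\Phi$. All entries of $\pi$ are at most $\Phi/q$. Under [A1] this gives $\langle\pi,v\rangle\le\Phi$, and the claim follows.

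Under [A2], let $x=x[\alpha^0]$ and let $S^*$ be the support of $x^*=x[\alpha^*]$. Since $|S^*|\le|H|$, there is an injection $e\mapsto e'$ from $S^*\setminus H$ to $H\setminus S^*$. We have $x_e\le x_{e'}$ and $x^*_{e'}=0$, so

$$x^*_e\le|x^*_e-x_e|+|x^*_{e'}-x_{e'}|.$$

By the Cauchy–Schwarz inequality, the sum in (8) is at most

$$\langle\pi,x^*\rangle\le\frac\Phi q\sqrt{2k}\,\|x-x^*\|\le\frac\Phi q\sqrt{\frac{4kh}\sigma}\le\Phi R\le\eta\Phi.$$

This proves the claim.

Thus $h'\le3\eta\Phi=3\Phi R+12(h-h')$. By (7), $R\le12\Phi/\mu$, and therefore

$$h'\le\frac{12h+3\Phi R}{13}\le\frac{900}{13}\cdot\frac{\Phi^2}\mu\le\frac{72(0.99\Phi)^2}\mu.\qquad∎$$

We can now finish the proof. By (6) and (7), the gap after $J$ phases is at most $288\kappa h_0\cdot0.99^{2J}\le\varepsilon$.

By Proposition 2(a) and (7), each phase has at most $1152\kappa$ good steps. The run starts with one atom, so drop steps do not outnumber good steps. There are thus $O(\kappa J)$ updates in total.

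Every failure contains an update, by Proposition 7, and each phase has $N_s\le N_f+1$. Hence there are $O(\kappa J)$ outer steps. Together with Proposition 8, this proves (b). Each call of $\mathtt{Inner}$ has exactly one step without an update, which proves (a). ∎

## C Size of the reduced problems: proof of Theorem 3(c,d)

The vectors $c$ in line 6 depend on $\xi$, so we need a bound that is uniform over all possible queries. We use a sampling argument in the spirit of ε-nets [13] and Clarkson's algorithm [5].

For $T\subseteq[n]$ and $a\in\mathbb R^T$, define

$$X^\pm(a)=|\{e\in T:a_e+\xi_e\le\pm2\}|,\qquad Y(a)=\exp\frac{X^+(a)-23X^-(a)}{31}.$$

**Proposition 10.** *For a fixed affine subspace $W\subseteq\mathbb R^T$ of dimension at most $d$, we have $\mathbb E\max_{a\in W}Y(a)\le2(n+1)^{3d}$.*

*Proof.* Fix $a$, and let $p_e^\pm=\Pr[a_e+\xi_e\le\pm2]$. The distribution of $\xi_e$ gives $p^+_e\le16p^-_e+8\cdot2^{-B}$. We have $\exp(1/31)\le31/30$ and $\exp(-22/31)\le1/2$. So coordinate $e$ contributes to $\mathbb E\,Y(a)$ a factor of at most

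$$1+\frac{p^+_e-p^-_e}{30}-\frac{p^-_e}2\le1+\frac8{30}\,2^{-B}.$$

Since $2^B\ge n$, independence gives $\mathbb E\,Y(a)\le2$.

As a function of $\xi$, $Y(a)$ is determined by which of the inequalities $a_e+j\le\pm2$ hold, for $e\in T$ and $0\le j\le B$. These are at most $M=2n(B+1)$ affine inequalities. On $W$ they have at most $(M+1)^d\le(n+1)^{3d}$ truth patterns. Sum over one representative of each pattern. ∎

Fix a minimizer $x^*$ and let $g^*=\nabla f(x^*)$. Every query has the form $c=\bar g+\pi$, where $\bar g$ is a convex combination of gradients at iterates of the current phase. Since $D_f(x,x^*)\le f(x)-f(x^*)$ on $P$, inequalities (1) and (7) give

$$\|\bar g-g^*\|^2\le144L\Phi^2/\mu=m\lambda^2.\tag{9}$$

### C.1 Bounded dual dimension

Apply Proposition 10 to $W+\mathbb Rg^*$ for each subspace $W$ in the definition of dual dimension. By Markov's inequality, with probability at least $1-\delta$ every vector $a$ in these spaces satisfies

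$$X^+(a)\le23X^-(a)+31\ln\frac{2(n+1)^{4p+3}}\delta.\tag{10}$$

Consider a query $c$, take $y$ from (4), and put $a=(g^*-y)/\lambda$. Let

$$F=H\cup\{e:|\bar g_e-g^*_e|>\lambda\}.$$

By (9), $|F|\le k+m$. For $e\notin F$, the number $a_e+\xi_e$ differs from $(c_e-y_e)/\lambda$ by at most 1. By (4), it is therefore at least $-1$, and it is at most 2 when $e\in S$.

Hence $X^-(a)\le|F|$ and $|S|\le|F|+X^+(a)$. Inequality (10) now gives the first bound in (c).

If all gradients lie in a subspace $G$ of dimension $\ell$, repeat the argument with the spaces $W+G$, the vector $a=(\bar g-y)/\lambda$ and the set $F=H$. ∎

### C.2 Exact rankings

We first discretize the queries. Round each entry of $(\bar g-g^*)/\lambda$ towards zero to a multiple of $1/r$, and call the result $b$. The vector $rb$ is integral, so (9) gives $\|rb\|_1\le\|rb\|^2\le r^2m$. With $c^0=g^*/\lambda+b$ we have

$$|\langle c/\lambda,v\rangle-\langle c^0+\pi/\lambda,v\rangle|\le1\qquad\forall v\in\mathcal A.\tag{11}$$

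The value of $\lambda$ depends only on the phase number. So the pair $(c^0,H)$ belongs to a family that is independent of $\xi$ and has size at most

$$\mathcal N=J(2n+1)^{r^2m}(n+1)^k.$$

Next we isolate one variable of an atom by random selection, as in color-coding [1]. Fix a pair $(c^0,H)$. Let $T$ contain each variable outside $H$ with probability $1/r$, independently of the other variables and of $\xi$. For $e\in T$, put

$$a_e=\min\Big\{\langle c^0,v\rangle+\sum_{i\notin H\cup T}\xi_iv_i\ :\ v\in\mathcal A,\ \{i\in T:v_i=1\}=\{e\}\Big\},$$

omitting those $e$ for which no such atom exists.

Given $T$, the vector $a$ is independent of $(\xi_e)_{e\in T}$. Let $Y_T=\max_{t\in\mathbb R}Y(a-t\mathbf 1)$, where $\mathbf 1$ is the all-ones vector. Conditioning on the remaining entries of $\xi$, Proposition 10 gives $\mathbb E_\xi Y_T\le2(n+1)^3$. So with probability at least $1-\delta$ over $\xi$, every pair $(c^0,H)$ satisfies

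$$\mathbb E_TY_T\le2(n+1)^3\mathcal N/\delta.\tag{12}$$

Fix such a $\xi$ and a query $c$, and let $t=\min_{v\in\mathcal A}\langle c,v\rangle/\lambda$. By (11), $a_e+\xi_e\ge t-1$ for all $e$. Thus $X^-(a-t\mathbf 1)=0$ for every $T$.

Since the ranking is exact, each $e\in S\setminus H$ lies in an atom $v$ with $\langle c,v\rangle/\lambda\le t+1$. The set $T$ meets this atom exactly in $e$ with probability at least $\frac1r(1-\frac1r)^{r-1}\ge\frac1{3r}$. In that event, (11) gives $a_e+\xi_e\le t+2$. Hence

$$\mathbb E_TX^+(a-t\mathbf 1)\ge\frac{|S\setminus H|}{3r}.$$

Jensen's inequality and (12) yield $|S|\le k+93r\ln(2(n+1)^3\mathcal N/\delta)$, which proves (d). ∎

## D Sparse solutions: proof of Corollary 4

We verify the Error Bound with $\mu=\sigma/k$, by a mass-transfer argument similar to that of [11]. Let $x=x[\alpha]$. The vectors $x$ and $x^*$ have the same sum, so

$$\sum_e(x_e-x^*_e)^+=\sum_e(x^*_e-x_e)^+\le\sqrt k\,\|x-x^*\|\le\sqrt{2kh(\alpha)/\sigma}.$$

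For each $e$ in turn, lower the weights of atoms containing $e$ until entry $e$ of the weighted sum is at most $x^*_e$. This removes a total weight $\eta\le\sum_e(x_e-x^*_e)^+$ and leaves a vector $x'\le x^*$ with $Ax'=(1-\eta)b$.

If $\eta=0$, then $x=x^*$. Otherwise $(x^*-x')/\eta\in P$, and adding $\eta$ times a decomposition of this point gives an optimal state within distance $\eta$ of $\alpha$.

Condition [A2] now holds with $q=\sqrt2$. Apply Theorem 3 with $C=2Lr$. ∎

## E Lower bounds

### E.1 Proof of Theorem 5

We use a chain function in the style of Nesterov [19], with a dead zone and hidden coordinates. Related constructions appear in [3, 4].

Let $a=1/(2N)$ and $b=1/(4N^2)$. Choose distinct indices $e_1,\dots,e_N$ uniformly at random. With the convention $x_{e_0}=a$, define

$$t_i(x)=(x_{e_{i-1}}-x_{e_i}-b)^+,\qquad f_j=\frac12\sum_{i\le j}t_i^2,\qquad f=f_N.$$

This function is convex with $L=4$, so we can take $C=8$. It vanishes at the uniform distribution $u$ on $\{e_1,\dots,e_N\}$.

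*Error Bound.* Given $x\in P$, let $d_{e_i}=t_1(x)+\dots+t_i(x)$, and let $d$ vanish elsewhere. Then $\Sigma:=\|d\|_1\le N^{3/2}\sqrt{2f(x)}$. Consider the point

$$x'=\frac{x+d+\Sigma u}{1+2\Sigma}\in P.$$

It satisfies $x'_{e_{i-1}}-x'_{e_i}\le b$ for $i\ge2$, and

$$x'_{e_1}\ge\frac{a-b+2a\Sigma}{1+2\Sigma}\ge a-b.$$

So $x'$ is optimal, and $\operatorname{dist}(x,x')\le2\Sigma$. The Error Bound thus holds with $\mu=1/(4N^3)$, giving $\kappa=32N^3$.

*Gap.* If $x_{e_N}\le b$, then $\sum_it_i(x)\ge a-(N+1)b\ge1/(8N)$. By the Cauchy–Schwarz inequality, $f(x)\ge1/(128N^3)$.

*Queries.* By averaging, it suffices to treat deterministic algorithms. We may assume that the algorithm respects its budgets for any answers and makes exactly $N-1$ full queries. We regard its output as the $N$-th full query.

Consider a simulated run in which the $j$-th full query is answered using $f_j$. A restricted query made after exactly $j$ full queries is answered using $f_j+\frac12((x_{e_j}-b)^+)^2$. Both answers depend only on $e_1,\dots,e_j$.

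Let $T_i$ contain the variables that, up to and including the $i$-th full query, occur in a restricted query or exceed $b$ in a full query. This set is determined by $e_1,\dots,e_{i-1}$, and

$$|T_i|\le\frac n{8N}+\frac Nb\le\frac n{4N}.$$

Hence $\Pr[e_i\in T_i]\le\frac{n/(4N)}{n-N}\le\frac1{2N}$. With probability at least $1/2$, we have $e_i\notin T_i$ for all $i$.

In this event, the $j$-th full query has $x_{e_i}\le b$ for all $i\ge j$. The terms of $f$ with index above $j$ then have zero value and zero gradient. Likewise, a restricted query made after $j$ full queries contains no $e_i$ with $i>j$. So all simulated answers are correct for $f$, and the output has $x_{e_N}\le b$. ∎

### E.2 Proof of Proposition 6

Split the variables into $N$ groups of size $N^2$, and let $Gx\in\mathbb R^N$ be the vector of group sums. Take $f(x)=\frac12\|Gx-b\|^2$, where $b$ is a probability vector with distinct entries, each at least $1/(2N)$.

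Inequality (2) holds with $C=2$. The distance from $x$ to the optimal set is $\frac12\|Gx-b\|_1\le\frac12\sqrt{2Nf(x)}$. So we can take $\mu=4/N$ and $\kappa=N/2$.

If group $i$ carries no weight, all its variables have gradient entry $-b_i$. Among such groups, only the one with the largest $b_i$ can contain a retained variable, because its $N^2$ members rank ahead of all the others. Each root step therefore gives weight to at most one empty group. Initially $N-1$ groups are empty, and $f\ge1/(8N^2)$ as long as one of them remains so. ∎
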